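\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\def\rf{\par\smallskip\noindent\hangindent\parindent}
\newcommand{\head}[1]{\medskip\begin{center}{\bf #1}\end{center}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}\Large{\bf SHARP LIMITS ON THE PERFORMANCE OF CONFIDENCE INTERVALS IN REGRESSION THAT UTILIZE UNCERTAIN PRIOR INFORMATION: THE UNCORRELATED CASE}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

Running title: SHARP LIMITS ON THE GAIN FROM PRIOR INFORMATION

\head{Summary}

\noindent Consider a normal linear regression model with $m$ residual degrees of freedom. We seek a confidence interval for a linear combination $\theta$ of the coefficients, given uncertain prior information that a second parameter $\tau$ is zero. Suppose that the least squares estimators of $\theta$ and $\tau$ are uncorrelated. Kabaila \& Giri (2013) consider intervals that equal the standard $1-\alpha$ interval whenever the absolute $t$ statistic for $\tau$ exceeds a fixed cut-off $d$. They prove that the largest possible gain, meaning the proportional reduction in expected length at $\tau=0$, tends to zero as $m\to\infty$. We find this gain exactly for every $m$, $d$ and $\alpha$, together with the interval that attains it. Its supremum over $d$ is asymptotic to $z^2/(4m^2)$, where $z$ is the normal critical value. We then show that their optimality criterion, with any tuning parameter $\xi>0$, permits a far smaller gain. With $N=(3\pi\xi m/z^2)^{2/3}$, the logarithm of this gain is asymptotic to $-2N\log(N/d^2)$ if $d/m^{1/3}\to0$ and to $-4N$ if $d/m^{1/3}\to\infty$. Finally, under the unimodality restriction used in their computations, the criterion can be reduced below its value for the standard interval if and only if $t(m)^2/m>\sqrt{2\pi}\,\xi$, where $t(m)$ is Student's critical value.

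\head{1. Introduction}

A frequentist procedure can be designed to do well when some prior information is correct, while remaining valid when it is not. This idea goes back to Hodges \& Lehmann (1952) for point estimators and to Pratt (1961) for confidence intervals. Kabaila \& Giri (2009) apply it to regression. Their interval, called the KG interval, is found by numerically minimizing a weighted average of the expected length, subject to a coverage constraint. The present paper determines how much such an interval can achieve when the prior information helps only with the estimation of the error variance.

Consider the model $\boldsymbol{Y}=\boldsymbol{X\beta}+\boldsymbol{\varepsilon}$, where $\boldsymbol{X}$ is a known $n\times p$ matrix of rank $p$ and $\boldsymbol{\varepsilon}\sim N(\boldsymbol{0},\sigma^2\boldsymbol{I}_n)$. Both $\boldsymbol{\beta}$ and $\sigma^2$ are unknown, and $m=n-p\ge1$. Let $\theta=\boldsymbol{a}^T\boldsymbol{\beta}$ and $\tau=\boldsymbol{c}^T\boldsymbol{\beta}-t_0$, for a given number $t_0$ and given linearly independent vectors $\boldsymbol{a}$ and $\boldsymbol{c}$. The uncertain prior information is that $\tau=0$. Throughout, the least squares estimators $\hat\Theta$ and $\hat\tau$ are assumed to be uncorrelated. The {\sl gain} of a $1-\alpha$ confidence interval for $\theta$ is the proportion by which its expected length at $\tau=0$ falls below that of the standard interval.

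The closest earlier result is Theorem 3 of Kabaila \& Giri (2013). It concerns intervals that revert to the standard interval beyond a fixed cut-off $d$, and states that their gain is bounded by a sequence tending to zero as $m\to\infty$. The theorem gives no rate, the bound in its proof depends on $d$, and the weighted average that defines the KG interval plays no part in it. In later work, Kabaila \& Tissera (2014) compute intervals for a vector $\tau$ in the uncorrelated case. Kabaila \& Kong (2016) give a general method for bounding constrained risks by means of numerically chosen prior distributions; see Kabaila \& Wijethunga (2019) for an application. We know of no earlier determination of either the largest gain or its rate of decay.

In Section 3, we replace the bound of Kabaila \& Giri (2013) by an equality that holds for all $m$ and $d$. The largest gain is of order $m^{-2}$. It is attained by a preliminary-test interval with an adjusted critical value, of the kind proposed by Kabaila (1998).

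In Section 4, we take account of the criterion that defines the KG interval. Our main result, Theorem 2, shows that the gain then decays faster than any power of $m$. It gives matching upper and lower bounds on the logarithm of the gain, with exact constants. We also find the precise value of $m$ at which the unimodal intervals used in practice cease to improve on the standard interval. Proofs are given in the appendices.

\head{2. Description of the confidence intervals and of the criterion}

Let $\hat\sigma^2$ be the residual mean square, and write $\text{Var}(\hat\Theta)=\sigma^2v_{11}$ and $\text{Var}(\hat\tau)=\sigma^2v_{22}$. Define
\[
G=\frac{\hat\Theta-\theta}{\sigma\sqrt{v_{11}}},\qquad H=\frac{\hat\tau}{\sigma\sqrt{v_{22}}},\qquad W=\frac{\hat\sigma}{\sigma},\qquad \gamma=\frac{\tau}{\sigma\sqrt{v_{22}}}.
\]
Then $G\sim N(0,1)$, $H\sim N(\gamma,1)$ and $mW^2\sim\chi^2_m$ are independent. Put $T_1=G/W$, $T_2=H/W$ and
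\[
\kappa_m=E(W)=\sqrt{2/m}\;\Gamma\big((m+1)/2\big)\big/\Gamma(m/2).
\]
Let $\Psi_m(u)=P(|T|\le u)$ for $T\sim t_m$, and define $t=t(m)$ by $\Psi_m(t)=1-\alpha$, where $\alpha\in(0,1)$ is fixed. Let $Z$ be a standard normal random variable, with density $\phi$ and distribution function $\Phi$, and let $z=\Phi^{-1}(1-\alpha/2)$.

For $d>0$, let ${\cal S}_d$ be the class of even measurable functions $s:\mathbb{R}\to(0,\infty)$ such that $s(x)=t$ for $|x|\ge d$. Each $s\in{\cal S}_d$ gives the interval
\[
J(s)=\big[\hat\Theta\pm\sqrt{v_{11}}\,\hat\sigma\,s(T_2)\big],
\]
and $s\equiv t$ gives the standard interval. The coverage probability and the scaled expected length of $J(s)$ are
\[
c(\gamma;s)=P_\gamma\big(|T_1|\le s(T_2)\big)\qquad\text{and}\qquad e(\gamma;s)=\frac{E_\gamma\{Ws(T_2)\}}{t\kappa_m},
\]
so that its gain is $1-e(0;s)$. Let $\tilde{\cal S}_d$ consist of those $s\in{\cal S}_d$ for which $c(\gamma;s)\ge1-\alpha$ for all $\gamma$. The general KG interval also has a data-dependent shift of its centre. In the uncorrelated case such a shift cannot increase the coverage probability (Kabaila \& Giri, 2013, Theorem 1), and it does not change the length. All of our optimal values are therefore the same whether or not shifts are allowed.

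For a tuning parameter $\xi\ge0$, the KG interval is chosen to minimize
\begin{equation}\label{crit}
C_\xi(s)=\xi\int_{-\infty}^\infty\big(e(\gamma;s)-1\big)\,d\gamma+e(0;s)-1 .
\end{equation}
The standard interval has $C_\xi=0$. We study the two quantities
\begin{align*}
\Delta_m(d,\xi)&=-\inf\big\{C_\xi(s):s\in\tilde{\cal S}_d\big\},\\
\eta_m(d,\xi)&=\sup\big\{1-e(0;s):s\in\tilde{\cal S}_d,\ C_\xi(s)\le0\big\}.
\end{align*}
The first is the largest possible improvement in the criterion. The second is the largest gain among intervals that the criterion rates at least as highly as the standard interval. Both are nondecreasing in $d$. In this notation, Theorem 3 of Kabaila \& Giri (2013) states that $\eta_m(d,0)\to0$ as $m\to\infty$, for fixed $d$.

\head{3. The best possible performance for $\boldsymbol{\xi=0}$}

The following theorem solves the problem of maximizing the gain subject only to the coverage constraint.

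\begin{theorem}
Let $m\ge1$ and $d>0$. Define $t^*$ by
$\Psi_{m+1}(t^*)=P_0\big(|T_1|\le t\,\big|\,|T_2|<d\big)$, and let
\[
s^*(x)=\begin{cases}t^*\sqrt{(m+x^2)/(m+1)}&\text{for }|x|<d,\\ t&\text{for }|x|\ge d.\end{cases}
\]
Then $s^*\in\tilde{\cal S}_d$ and, up to null sets, $s^*$ is the unique minimizer of $e(0;s)$ over $\tilde{\cal S}_d$. Moreover,
\begin{equation}\label{exact}
\eta_m(d,0)=\Psi_{m+1}\Big(d\sqrt{1+1/m}\Big)-\frac{t^*\kappa_{m+1}}{t\,\kappa_m}\,\Psi_m(d).
\end{equation}
\end{theorem}

\noindent The proof is in Appendix A. When $|T_2|<d$, the interval $J(s^*)$ pools the sum of squares for $\tau$ with the residual sum of squares and uses the critical value $t^*$. Pooling after a preliminary test goes back to Bancroft (1944), and the adjustment of the critical value to restore coverage is due to Kabaila (1998). Theorem 1 shows that no other choice of $s$ has a larger gain. The next result, proved in Appendix B, gives the rate of decay and the best bound that is free of $d$.

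\begin{corollary}
{\rm(a)} For fixed $d$, as $m\to\infty$,
\[
\eta_m(d,0)\sim\frac{z^2}{8m^2}\,P(|Z|<d)\,\text{\rm Var}\big(Z^2\,\big|\,|Z|<d\big).
\]
{\rm(b)} For every $m\ge1$,
\[
\sup_{d>0}\eta_m(d,0)=1-\frac{t(m+1)\,\kappa_{m+1}}{t(m)\,\kappa_m},
\]
and this is asymptotic to $z^2/(4m^2)$ as $m\to\infty$.
\end{corollary}

\noindent For $1-\alpha=0.95$, the supremum in (b) is approximately 0.62, 0.23 and 0.01 for $m=1$, 2 and 10, respectively.

\head{4. The best possible performance for $\boldsymbol{\xi>0}$}

When $\xi>0$, the gain must pay for the excess length at other values of $\gamma$. The following theorem shows that this changes the rate of decay completely.

\begin{theorem}
Fix $\xi>0$, let $d=d_m$ be a sequence of positive numbers and put
\[
N=\left(\frac{3\pi\xi m}{z^2}\right)^{2/3}.
\]
{\rm(a)} If $d/m^{1/3}\to0$ as $m\to\infty$, then
\[
\log\eta_m(d,\xi)\sim\log\Delta_m(d,\xi)\sim-2N\log(N/d^2).
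\]
{\rm(b)} If $d/m^{1/3}\to\infty$ as $m\to\infty$, then
\[
\log\eta_m(d,\xi)\sim\log\Delta_m(d,\xi)\sim-4N.
\]
The bound $\eta_m(d,\xi)\le\exp\{-(4+o(1))N\}$ holds uniformly in $d>0$. All of these statements remain true if $s$ is required to be continuously differentiable.
\end{theorem}

\noindent In particular, in the setting of Kabaila \& Giri (2013), where $d$ is fixed,
\[
\eta_m(d,\xi)=\exp\bigg\{-\Big(\frac43+o(1)\Big)\Big(\frac{3\pi\xi m}{z^2}\Big)^{2/3}\log m\bigg\}.
\]
The integral in \eqref{crit} is nonnegative for $s\in\tilde{\cal S}_d$, by Lemma 1 below. Hence any $s\in\tilde{\cal S}_d$ that achieves at least half of the possible improvement in the criterion has a gain between $\Delta_m(d,\xi)/2$ and $\eta_m(d,\xi)$. Theorem 2 therefore also describes the gain of every optimal or nearly optimal interval.

The proof occupies Appendices C, D and E, and the idea is as follows. To first order in $s-t$, the excess coverage is proportional to a function $F(\gamma)\ge0$ that is a convolution with $\phi$. The criterion is roughly proportional to $\xi\int F+F(0)-z^2F''(0)/(2m)$. For nonnegative $F$, this can be negative only if $F$ contains frequencies as high as about $2\sqrt N$. Convolution with $\phi$ damps such frequencies by the factor $e^{-2N}$. The second-order cost of perturbing $s$ then limits the improvement to the square of this factor. A small cut-off makes these frequencies still harder to produce.

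For their computations, Kabaila \& Giri (2013, Appendix A) require $s$ to be {\sl unimodal}. This means that $s$ is continuous, strictly increasing on $[0,q]$ and strictly decreasing on $[q,d]$, for some $q\in(0,d)$. Under this restriction, the possibility of improvement ends at a finite value of $m$.

\begin{theorem}
Let $m\ge1$, $d>0$ and $\xi>0$. There is a unimodal $s\in\tilde{\cal S}_d$ with $C_\xi(s)<0$ if and only if
\[
t(m)^2/m>\sqrt{2\pi}\,\xi .
\]
If this inequality fails, then $C_\xi(s)>0$ for every unimodal $s\in\tilde{\cal S}_d$.
\end{theorem}

\noindent The proof is in Appendix F. For the values $1-\alpha=0.95$ and $\xi=0.15$ used by Kabaila \& Giri (2013), the inequality holds exactly when $m\le12$.

\head{5. Remarks}

\noindent{\sl Remark 5.1} \ \ Although $s^*$ jumps at $d$, the value \eqref{exact} is also the supremum of the gain over unimodal functions. To see this, use the optimal function for a cut-off $d'<d$ on $[0,d')$. Continue it by a continuous, strictly decreasing function that reaches $t$ at $d$, with $\int_{d'}^d(s-t)$ as small as we please. The continuation can only increase the coverage probability. Now let $d'\uparrow d$ and use the continuity of \eqref{exact} in $d$.

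\medskip

\noindent{\sl Remark 5.2} \ \ Kabaila \& Giri (2013, Remark 5.6) also consider minimizing $e(0;s)$ subject to the coverage constraint and to $\sup_\gamma e(\gamma;s)\le\ell$, where $\ell>1$. By \eqref{cross} below, $s^*\le t\sqrt{1+d^2/m}$. Thus $s^*$ solves this problem over ${\cal S}_d$ whenever $m\ge d^2/(\ell^2-1)$. For fixed $d$ this formulation therefore yields a gain of order $m^{-2}$, in sharp contrast to Theorem 2.

\medskip

\noindent{\sl Remark 5.3} \ \ The functions constructed in Appendix E serve to prove that the upper bounds are sharp, and we do not propose them for practical use. We have not determined the constant in the exponent when $d$ is of exact order $m^{1/3}$.

\head{6. Conclusion}

When $\hat\Theta$ and $\hat\tau$ are uncorrelated, the largest gain from the prior information is given by \eqref{exact} and is of order $m^{-2}$. Any fixed positive weight on the integrated excess length reduces it to $\exp\{-(4+o(1))N\}$, even with the best cut-off. Under the unimodality restriction, the criterion prefers the standard interval as soon as $t(m)^2/m\le\sqrt{2\pi}\,\xi$.

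\head{Appendix A: Proof of Theorem 1}

Let $\nu=m/2+1$, and let $R>0$ satisfy $R^2\sim\chi^2_{m+2}$. The form of the chi-squared density shows that, for measurable $\psi\ge0$ and $u\ge0$,
\begin{equation}\label{tilt}
E\{W^2\psi(W)\}=E\psi\Big(\frac{R}{\sqrt m}\Big),\qquad
E\{e^{-uR^2/2}\psi(R)\}=(1+u)^{-\nu}E\psi\Big(\frac{R}{\sqrt{1+u}}\Big).
\end{equation}
The density of $(T_1,T_2)$ is $f_\gamma(u,x)=E\{W^2\phi(uW)\phi(xW-\gamma)\}$. By \eqref{tilt}, the likelihood ratio of $(|T_1|,|T_2|)$, for $\gamma$ against 0, is
\begin{equation}\label{lr}
e^{-\gamma^2/2}E\cosh\big(\gamma R\,Y(u,x)\big),\qquad\text{where }\ Y(u,x)=\frac{x}{\sqrt{m+u^2+x^2}} .
\end{equation}
We first solve the problem with coverage required only at $\gamma=0$. We then check that this value is least favourable, in the sense of Lehmann \& Stein (1948).

Suppose that $\gamma=0$. Let ${\cal E}=\{|T_2|<d\}$ and $W_+=\{(mW^2+H^2)/(m+1)\}^{1/2}$. Then $G$, $W_+$ and $T_2$ are independent and $(m+1)W_+^2\sim\chi^2_{m+1}$. For $s\in{\cal S}_d$ put
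\[
U_s=s(T_2)\sqrt{(m+1)/(m+T_2^2)},
\]
and write $U_t$ for the case $s\equiv t$. Since $Ws(T_2)=W_+U_s$,
\begin{equation}\label{atzero}
c(0;s)=E\Psi_{m+1}(U_s),\qquad e(0;s)=\frac{\kappa_{m+1}}{t\kappa_m}E(U_s).
\end{equation}
Also $E\{\Psi_{m+1}(U_t)\mid{\cal E}\}=\Psi_{m+1}(t^*)$, and $U_s=U_t$ outside ${\cal E}$. Thus $c(0;s)\ge1-\alpha$ if and only if $E\{\Psi_{m+1}(U_s)\mid{\cal E}\}\ge\Psi_{m+1}(t^*)$. The function $\Psi_{m+1}$ is strictly increasing and strictly concave. By Jensen's inequality, this condition implies that $E(U_s\mid{\cal E})\ge t^*$, with equality only if $U_s=t^*$ almost surely on ${\cal E}$. Hence $s^*$ is the unique minimizer of $e(0;s)$ subject to $c(0;s)\ge1-\alpha$, and $c(0;s^*)=1-\alpha$.

Since $U_t$ is a continuous, strictly decreasing function of $|T_2|$, it takes the value $t^*$ at some $|T_2|=x_0\in(0,d)$. In other words,
\begin{equation}\label{cross}
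s^*(x)=t\sqrt{(m+x^2)/(m+x_0^2)}\qquad(|x|<d).
\end{equation}
In the range of $(|T_1|,|T_2|)$, replacing $t$ by $s^*$ removes the set ${\cal A}_-$ from the coverage region and adds the set ${\cal A}_+$, where
\[
{\cal A}_-=\{x<x_0,\ s^*(x)<u\le t\},\qquad {\cal A}_+=\{x_0<x<d,\ t<u\le s^*(x)\}.
\]
These sets have equal probability when $\gamma=0$. Now $Y(u,x)$ is nonincreasing in $u$. Also $Y(s^*(x),x)$ is a positive multiple of $x/\sqrt{m+x^2}$ on $[0,d)$, and so is increasing there. Thus $Y\le Y(t,x_0)$ on ${\cal A}_-$ and $Y\ge Y(t,x_0)$ on ${\cal A}_+$. Since \eqref{lr} is nondecreasing in $Y$, we have $P_\gamma({\cal A}_+)\ge P_\gamma({\cal A}_-)$ for every $\gamma$. Therefore $s^*\in\tilde{\cal S}_d$.

Finally,
\[
t\kappa_m\big(1-e(0;s^*)\big)=t\,E_0(W1_{\cal E})-t^*\kappa_{m+1}\Psi_m(d).
\]
Weighting the distribution of $W$ by $W/\kappa_m$ makes $mW^2$ a $\chi^2_{m+1}$ variable. Hence $E_0(W1_{\cal E})=\kappa_m\Psi_{m+1}(d\sqrt{1+1/m})$, and \eqref{exact} follows.

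\head{Appendix B: Proof of Corollary 1}

As $d\to\infty$ we have $t^*\to t(m+1)$, so \eqref{exact} gives the equality in (b). Denote this limit by $\eta_m(\infty,0)$, and fix $d\in(0,\infty]$. Let $E'$ denote expectation given ${\cal E}$ when $\gamma=0$. By \eqref{atzero},
\begin{equation}\label{gap}
\eta_m(d,0)=\frac{\kappa_{m+1}}{t\kappa_m}\,\Psi_m(d)\,E'(U_t-t^*).
\end{equation}
Since $m|U_t-t|\le t(1+T_2^2)$, the fourth moment of $m(U_t-t)$ is bounded for large $m$. Given ${\cal E}$, this variable converges in distribution to $z(1-Z^2)/2$ given $|Z|<d$. The first two derivatives of $\Psi_{m+1}$ are uniformly bounded, and they converge locally uniformly to $2\phi$ and $2\phi'$. The identity $\Psi_{m+1}(t^*)=E'\Psi_{m+1}(U_t)$ therefore gives $t^*-t=O(1/m)$. By Taylor's theorem it also gives
\[
\Psi_{m+1}'(t^*)\,E'(U_t-t^*)=-\tfrac12E'\big\{\Psi_{m+1}''(\bar U)(U_t-t^*)^2\big\},
\]
where $\bar U$ lies between $U_t$ and $t^*$. It follows that $E'(U_t-t^*)=O(m^{-2})$, so that
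\[
m^2E'(U_t-t^*)^2\to\tfrac14z^2\,\text{Var}(Z^2\mid|Z|<d).
\]
Since $\bar U\to z$ in probability and $-\phi'(z)/\phi(z)=z$, uniform integrability yields
\[
m^2E'(U_t-t^*)\to\tfrac18z^3\,\text{Var}(Z^2\mid|Z|<d).
\]
Substituting into \eqref{gap} proves both asymptotic statements, as $\text{Var}(Z^2)=2$.

\head{Appendix C: Linearization of the coverage constraint}

From now on, $K$ denotes a positive constant that may change from line to line. It may depend on $\alpha$, $\xi$ and the fixed numbers $\lambda$ and $v$ introduced later, but not on $m$, $d$ or the functions considered. Integrals without limits are over $\mathbb{R}$. We write $\hat f(\omega)=\int f(x)e^{i\omega x}dx$ and $(\nu)_k=\nu(\nu+1)\cdots(\nu+k-1)$. Note that $z\le t\le t(1)$. Put
\[
M=m+t^2,\qquad\epsilon=\frac{t^2}{m},\qquad\delta=\frac{t^2}{M},\qquad V=\frac{R}{\sqrt M},\qquad y=y(x)=\frac{x}{\sqrt{M+x^2}},
\]
and $w_\xi(x)=\xi+\phi(0)(1+x^2/m)^{-\nu}$. For an even integrable function $a$, define
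\[
L_\xi(a)=\int a(x)w_\xi(x)\,dx,\qquad F_a(\gamma)=\int a(x)\,E\phi(Vx-\gamma)\,dx .
\]
The function $F_a$ is even, and $\int F_a=\int a$. We have
\[
t\kappa_m\big(e(\gamma;s)-1\big)=\int(s(x)-t)\,E\{W^2\phi(xW-\gamma)\}\,dx.
\]
Together with \eqref{tilt}, this gives the formula of Kabaila \& Giri (2013, Appendix B):
\begin{equation}\label{CL}
t\kappa_mC_\xi(s)=L_\xi(s-t)\qquad(\xi\ge0).
\end{equation}
We need three further identities. The first is
\begin{equation}\label{fourier}
\hat F_a(\omega)=e^{-\omega^2/2}E\hat a(V\omega),\qquad
L_0(a)=\frac{\sqrt{1-\delta}}{2\pi}\int\hat F_a(\omega)e^{\delta\omega^2/2}\,d\omega .
\end{equation}
The left-hand formula follows from Fubini's theorem. On substituting it into the last expression and using $1-\delta=m/M$, we obtain $\int a(x)E\phi(Rx/\sqrt m)\,dx$, which is $L_0(a)$. The other two identities are
\begin{align}
E\phi(Vx-\gamma)&=\phi(\gamma)(1-y^2)^\nu\,Ee^{\gamma yR},\label{kernel}\\
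w_\xi(x)&=(1-y^2)^\nu\big\{\xi(1-y^2)^{-\nu}+\phi(0)(1+\epsilon y^2)^{-\nu}\big\}.\label{weight}
\end{align}
They follow from \eqref{tilt} and from $1+x^2/m=(1+\epsilon y^2)/(1-y^2)$, respectively.

The next two lemmas show that the linear condition $F_a\ge0$ is necessary for the coverage constraint and, up to a quadratic error, sufficient.

\begin{lemma}
Suppose that $s\in\tilde{\cal S}_d$ and that $a=s-t$ is integrable. Then $F_a\ge0$ and $\int\min(|a|,a^2)\le K\int a$.
\end{lemma}

\begin{proof}
The coverage constraint states that
\begin{equation}\label{cov}
\int\!\!\int_t^{s(x)}f_\gamma(u,x)\,du\,dx\ge0\qquad\text{for all }\gamma .
\end{equation}
Since $f_\gamma(u,x)$ decreases in $u>0$, the left-hand side is at most $\int a(x)f_\gamma(t,x)\,dx$. By \eqref{tilt}, this equals $w_0(t)F_a(\gamma)$, and so $F_a\ge0$.

Now integrate \eqref{cov} over $\gamma$. Since $\int f_\gamma(u,x)\,d\gamma=w_0(u)$,
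\[
w_0(t)\int a\ \ge\ \int\!\!\int_t^{s(x)}\big(w_0(t)-w_0(u)\big)\,du\,dx .
\]
The function $w_0$ decreases on $(0,\infty)$, and $-w_0'\ge1/K$ on $[t/2,3t/2]$. The inner integral is therefore at least $\min(|a(x)|,a(x)^2)/K$.
\end{proof}

Let ${\cal D}_d$ be the class of even, continuously differentiable functions $a$ such that $a(x)=0$ for $|x|\ge d$ and $F_a\ge0$. Write $\|a\|_*=\sup_x(|a(x)|+|xa'(x)|)$.

\begin{lemma}
There is a constant $K$ with the following property. For each $a\in{\cal D}_d$ with $\|a\|_*\le1/K$, there is a continuously differentiable $s\in\tilde{\cal S}_d$ such that
\[
\big|t\kappa_mC_\xi(s)-L_\xi(a)\big|\le K\int a^2 .
\]
If $a$ is unimodal, then so is $s$.
\end{lemma}

\begin{proof}
Let $U(x)=\Psi_m^{-1}\big(1-\alpha+\Psi_m'(t)a(x)\big)$. On $[t/2,3t/2]$ we have $1/K\le\Psi_m'\le K$ and $|\Psi_m''|\le K$. Hence, if $\|a\|_*$ is small enough,
\[
t/2\le U\le3t/2,\qquad|U-t-a|\le Ka^2,\qquad|xU'(x)|\le1 .
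\]
Let $r(u)=\sqrt{(m+u^2)/M}$, so that $r(t)=1$ and $0\le r'/r\le1/2$ on $[0,\infty)$. For each $x$, the function $u\mapsto u-U(x/r(u))$ is negative at 0 and has derivative at least $1/2$. Define $s(x)$ to be its unique positive zero. Then $s\in{\cal S}_d$, and $s$ is continuously differentiable by the implicit function theorem. For $u\ge0$, we have $u\le s(x)$ if and only if $u\le U(x/r(u))$.

Now $T_2/r(|T_1|)=H/V_1$, where $V_1=\{(mW^2+G^2)/M\}^{1/2}$. The variables $T_1$, $V_1$ and $H$ are independent for every $\gamma$. Weighting the distribution of $V_1$ by $V_1/E(V_1)$ gives that of $V$. Therefore
\begin{align*}
c(\gamma;s)=E_\gamma\Psi_m\big(U(H/V_1)\big)&=1-\alpha+\Psi_m'(t)\,E_\gamma\,a(H/V_1)\\
&=1-\alpha+\Psi_m'(t)\,E(V_1)\,F_a(\gamma)\ \ge\ 1-\alpha .
\end{align*}
Next, write $L_\xi(s-t)$ as an integral over $(u,x)$ and substitute $x=r(u)\tilde x$ for fixed $u$. This gives
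\[
L_\xi(s-t)=\int\!\!\int_t^{U(\tilde x)}r(u)\,w_\xi\big(r(u)\tilde x\big)\,du\,d\tilde x .
\]
Both $w_\xi(x)$ and $|xw_\xi'(x)|$ are at most $K$, so the integrand differs from $w_\xi(\tilde x)$ by at most $K|u-t|$. The required inequality follows from \eqref{CL}.

Finally, $\tilde x\mapsto\tilde x\,r(U(\tilde x))$ has a positive derivative and maps $[0,d]$ onto itself. The value of $s$ at $\tilde x\,r(U(\tilde x))$ is $U(\tilde x)$, so unimodality is preserved.
\end{proof}

\head{Appendix D: Proof of the upper bounds in Theorem 2}

If $\xi>0$ and $C_\xi(s)\le0$, then $s-t$ is integrable, by \eqref{CL}. Lemma 1 then gives $\int(s-t)\ge0$ for $s\in\tilde{\cal S}_d$, so that $\Delta_m(d,\xi)\le\eta_m(d,\xi)$. It is therefore enough to bound $\eta_m$ from above, as we do here, and $\Delta_m$ from below, as we do in Appendix E. In both appendices, $m$ is assumed to be sufficiently large.

Fix $\lambda\in(0,1)$ and put $\Omega=\sqrt{\lambda N}$. Since $\delta\sim z^2/m$,
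\begin{equation}\label{orders}
\frac{\delta(\Omega+1)^3}{3\pi}\to\lambda^{3/2}\xi,\qquad\delta\Omega^2\to0,\qquad\delta^2\Omega^5\to0 .
\end{equation}
Define
\[
{\cal T}(a)=\int_{|\omega|>2\Omega}|\hat F_a(\omega)|\,e^{\delta\omega^2/2}\,d\omega .
\]
We use the Fej\'er--Riesz--Akhiezer theorem (Boas, 1954, Section 7.5). It states that an entire function of exponential type at most $2\Lambda$ that is bounded and nonnegative on $\mathbb{R}$ equals $|f|^2$ on $\mathbb{R}$, for some entire $f$ of type at most $\Lambda$. If $f$ is square integrable, then $\hat f$ vanishes outside $[-\Lambda,\Lambda]$ by the Paley--Wiener theorem, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{PW}
|f^{(k)}(0)|^2\le\frac{\Lambda^{2k+1}}{(2k+1)\pi}\int|f|^2 .
\end{equation}
This factorization is a standard device in extremal problems for band-limited functions; see, for example, Carneiro \& Littmann (2014).

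\begin{lemma}
Uniformly over even integrable functions $a$ with $F_a\ge0$,
\[
-L_0(a)\le\big(\lambda^{3/2}\xi+o(1)\big)\int a+K{\cal T}(a).
\]
\end{lemma}

\begin{proof}
Write $A=\int a$ and ${\cal T}={\cal T}(a)$. Since $F_a\ge0$, we have $|\hat F_a|\le A$. Let
\[
\bar F(\gamma)=\frac1{2\pi}\int_{-2\Omega}^{2\Omega}\hat F_a(\omega)e^{-i\omega\gamma}\,d\omega,
\]
so that $\bar F$ is real and $|F_a-\bar F|\le{\cal T}$ on $\mathbb{R}$. Expanding $e^{\delta\omega^2/2}$ on $[-2\Omega,2\Omega]$ in \eqref{fourier}, we obtain
\begin{equation}\label{expand}
\frac{L_0(a)}{\sqrt{1-\delta}}\ge\bar F(0)-\frac\delta2\bar F''(0)-K\delta^2\Omega^5A-{\cal T}.
\end{equation}
The function $P(\gamma)=(\bar F(\gamma)+{\cal T})(\sin\gamma/\gamma)^2$ is entire of type at most $2\Omega+2$. It is bounded and nonnegative on $\mathbb{R}$, and $\int P\le A+2\pi{\cal T}$. So $P=|f|^2$, where $f$ has type at most $\Omega+1$. Since $P(0)=\bar F(0)+{\cal T}$ and $P''(0)=\bar F''(0)-\frac23P(0)$,
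\begin{align*}
\bar F(0)-\frac\delta2\bar F''(0)&=\Big(1-\frac\delta3\Big)P(0)-\frac\delta2P''(0)-{\cal T}\\
&\ge\tfrac12|f(0)|^2-\delta|f'(0)|^2-\delta|f(0)||f''(0)|-{\cal T}\\
&\ge-\delta|f'(0)|^2-\tfrac12\delta^2|f''(0)|^2-{\cal T}.
\end{align*}
Now apply \eqref{PW} with $\Lambda=\Omega+1$, followed by \eqref{orders} and \eqref{expand}.
\end{proof}

The next lemma is an elementary version of the restricted range inequalities for weighted polynomials (Mhaskar \& Saff, 1985).

\begin{lemma}
Let $g(\omega)$ be $e^{-\omega^2/2}$ times a polynomial of degree at most $j$. For $0\le\vartheta<1/2$,
\[
\big\|e^{\vartheta\omega^2/2}g\big\|_2\le3(j+1)^{1/4}(1-2\vartheta)^{-j/2-1}\|g\|_\infty .
\]
\end{lemma}

\begin{proof}
The function $g$ is a linear combination of the orthonormal Hermite functions $\psi_0,\ldots,\psi_j$, which satisfy $\omega\psi_k=\sqrt{(k+1)/2}\,\psi_{k+1}+\sqrt{k/2}\,\psi_{k-1}$. Hence $\|\omega g\|_2^2\le2(j+1)\|g\|_2^2$. Consequently at least half of $\|g\|_2^2$ comes from $|\omega|\le2\sqrt{j+1}$, and so $\|g\|_2^2\le8\sqrt{j+1}\,\|g\|_\infty^2$. Repeated use of the bound on $\|\omega g\|_2$ gives
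\[
\|\omega^{2k}g\|_2\le\|g\|_2\prod_{i=1}^k2(j+2i)=4^k(j/2+1)_k\,\|g\|_2 .
\]
Multiply by $(\vartheta/2)^k/k!$ and sum the binomial series.
\end{proof}

Now let $s\in\tilde{\cal S}_d$ satisfy $C_\xi(s)\le0$, and put $a=s-t$ and $A=\int a$. We shall find sequences $\rho_m$ for which, uniformly in $s$,
\begin{equation}\label{tail}
{\cal T}(a)\le o(1)A+K\rho_m\sqrt A .
\end{equation}
Given \eqref{tail}, it follows from \eqref{CL} and Lemma 3 that
\[
\xi A\le-L_0(a)\le\big(\lambda^{3/2}\xi+o(1)\big)A+K\rho_m\sqrt A .
\]
Since $\lambda<1$, this forces $A\le K\rho_m^2$, and hence $-L_0(a)\le K\rho_m^2$. The gain is $-L_0(a)/(t\kappa_m)$, and so
\begin{equation}\label{upper}
\eta_m(d,\xi)\le K\rho_m^2 .
\end{equation}
To establish \eqref{tail}, write $a=a_1+a_2$, where $a_1=a1_{\{|a|>1\}}$. By Lemma 1, $\|a_1\|_1\le KA$ and $\|a_2\|_2\le K\sqrt A$.

\medskip

\noindent{\sl Arbitrary $d$.} \ We have $|\hat a_1|\le KA$. By Minkowski's inequality and Plancherel's theorem, the $L^2$ norm of $\omega\mapsto E\hat a_2(V\omega)$ is at most $\sqrt{2\pi}\,E(V^{-1/2})\|a_2\|_2\le K\sqrt A$. Thus \eqref{fourier} and the Cauchy--Schwarz inequality give
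\[
{\cal T}(a)\le Ke^{-2(1-\delta)\Omega^2}\big(A+\sqrt A\big).
\]
So \eqref{tail} holds with $\rho_m=e^{-2(1-\delta)\lambda N}$. By \eqref{upper}, $\log\eta_m(d,\xi)\le-(4\lambda+o(1))N$, uniformly in $d$.

\medskip

\noindent{\sl The case $d/m^{1/3}\to0$.} \ Let $j=2\lfloor\lambda^2N\rfloor$. Let $g$ be $e^{-\omega^2/2}$ times the Taylor polynomial of degree $j-1$ of $E\hat a(V\omega)$ at $\omega=0$. Then
\[
|\hat F_a(\omega)-g(\omega)|\le\|a\|_1\frac{d^jE(V^j)}{j!}|\omega|^je^{-\omega^2/2}\le\|a\|_1\,r_m\,e^{-\omega^2/4},
\]
where $r_m=(4ed^2/j)^{j/2}\to0$. Here we have used $E(V^j)\le2^{j/2}$, $j!\ge(j/e)^j$ and $|\omega|^je^{-\omega^2/4}\le(2j/e)^{j/2}$. In particular, $\|g\|_\infty\le A+r_m\|a\|_1$.

Fix $\vartheta>0$ so small that $-\lambda\log(1-2\vartheta)<2\vartheta$. By the Cauchy--Schwarz inequality and Lemma 4,
\[
\int_{|\omega|>2\Omega}|g|\,e^{\delta\omega^2/2}\,d\omega\le Kj^{1/4}(1-2\vartheta)^{-\lambda^2N}e^{-2(\vartheta-\delta)\lambda N}\|g\|_\infty=o(1)\|g\|_\infty .
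\]
Hence ${\cal T}(a)\le o(1)A+Kr_m\|a\|_1$. Since $\|a\|_1\le K(A+\sqrt{dA})$, we obtain \eqref{tail} with $\rho_m=r_m\sqrt d$. By \eqref{upper},
\[
\log\eta_m(d,\xi)\le-\big(2\lambda^2+o(1)\big)N\log(N/d^2).
\]
Letting $\lambda\uparrow1$ in the two cases proves all of the upper bounds.

\head{Appendix E: Proof of the lower bounds in Theorem 2}

Suppose that $d\le m$ and that $a\in{\cal D}_d$ satisfies $L_\xi(a)\le-1/K$ and $\|a\|_*\le\Lambda$, where $\Lambda\ge1$. Apply Lemma 2 to $a/(K'm\Lambda^2)$, with $K'$ a sufficiently large constant. This gives a continuously differentiable $s$ which shows that
\begin{equation}\label{lower}
\Delta_m(d,\xi)\ge\frac{1}{Km\Lambda^2}.
\end{equation}
We therefore seek such functions $a$ with $\|a\|_*$ as small as possible. Both of our constructions use the following polynomials.

\begin{lemma}
For each odd $l$, there are an even polynomial $P_l\ge0$ of degree $2l$ and a number $S_l>0$ such that
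\[
EP_l(Z)=1,\qquad P_l(iu)\le-S_lu^2\quad(u\in\mathbb{R}),\qquad|P_l^{(2k)}(0)|\le(l+1)(4l)^k .
\]
Also, $\phi(0)S_l\sim l^{3/2}/(3\pi)$ as $l\to\infty$.
\end{lemma}

\begin{proof}
Let $h_k$ be the Hermite polynomials that are orthonormal with respect to $\phi$. They satisfy $h_k'=\sqrt k\,h_{k-1}$, $h_{2k+1}(0)=0$ and $h_{2k}(0)^2=\binom{2k}{k}4^{-k}\sim(\pi k)^{-1/2}$. Define
\[
S_l=\sum_{k\le l}h_k'(0)^2,\qquad f=S_l^{-1/2}\sum_{k\le l}h_k'(0)h_k,\qquad P_l=f^2 .
\]
Only odd $k$ contribute to these sums. Orthonormality gives $EP_l(Z)=1$, and summation gives $S_l\sim\frac{4}{3\sqrt\pi}(l/2)^{3/2}$, as required. For odd $k$, the nonzero coefficients of $h_k$ alternate in sign, so $h_k'(0)h_k(iu)/(iu)$ is real and at least $h_k'(0)^2$. This proves that $P_l(iu)\le-S_lu^2$. Finally, $|h_k^{(j)}(0)|\le l^{j/2}$ for $k\le l$, so that $|f^{(j)}(0)|\le\sqrt{l+1}\,l^{j/2}$. The bound on $P_l^{(2k)}(0)$ follows from Leibniz's rule.
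\end{proof}

For the rest of this appendix, fix $\lambda>1$.

\medskip

\noindent{\sl The case $d/m^{1/3}\to0$.} \ We make $F_a/\phi$ equal to $P_l$ plus a power series with nonnegative coefficients, by means of the following lemma.

\begin{lemma}
For any $j\ge1$ and real $\mu_0,\ldots,\mu_j$, there is a continuously differentiable function $g$, vanishing outside $[1,3]$, such that $\int g(q)q^kdq$ equals $\mu_k$ for $k\le j$ and is nonnegative for $k>j$. It satisfies $\|g\|_\infty+\|g'\|_\infty\le K^j\max_k|\mu_k|$.
\end{lemma}

\begin{proof}
Let $\pi_0,\pi_1,\ldots$ be the orthonormal polynomials for the weight $(q-1)^2(2-q)^2$ on $[1,2]$. By the formulae for Jacobi polynomials (Szeg\H{o}, 1975, Section 4.3), $\pi_k$ is
\[
\sum_{i=0}^k\binom{k+2}{i}\binom{k+2}{k-i}(q-2)^i(q-1)^{k-i}
\]
multiplied by a positive number that is at most $\sqrt{6(2k+5)}$. The absolute values of its coefficients therefore sum to at most $K^{k+1}$. Let ${\cal L}$ be the linear functional with ${\cal L}(q^k)=\mu_k$ for $k\le j$. Put
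\[
g_0(q)=(q-1)^2(2-q)^2\sum_{k\le j}{\cal L}(\pi_k)\pi_k(q)
\]
on $[1,2]$, and $g_0=0$ elsewhere. Its moments of orders $k\le j$ are the $\mu_k$, and for every $k$ its $k$th moment is at least $-2^k\|g_0\|_1$.

Let $\psi$ be the probability density on $[2,3]$ proportional to $\{(q-2)(3-q)\}^{j+3}$, and put $g_1=(-1)^{j+1}\psi^{(j+1)}/(j+1)!$. Integration by parts shows that the $k$th moment of $g_1$ is zero for $k\le j$, while for $k>j$ it is
\[
\binom{k}{j+1}\int\psi(q)q^{k-j-1}\,dq\ge2^{k-j-1}.
\]
Hence $g=g_0+2^{j+1}\|g_0\|_1g_1$ has the required moments. Both $g_0$ and $g_1$ are continuously differentiable. On their supports they are polynomials of degree at most $j+5$, with coefficients bounded by $K^j\max|\mu_k|$ and $K^j$, respectively. This gives the stated bound.
\end{proof}

Choose odd integers $l\sim\lambda N$, so that $l/d^2\to\infty$. Let $q_0=y(d)^2/3$, and note that $2q_0\nu\sim d^2/3$. Apply Lemma 6 with $j=2l$ and
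\[
\mu_k=\frac{P_l^{(2k)}(0)}{(2q_0)^k(\nu)_k}\qquad(0\le k\le2l).
\]
These numbers vanish for $k>l$. By Lemma 5, they are bounded in absolute value by $(l+1)(16l/d^2)^l$. Thus $\|g\|_\infty+\|g'\|_\infty\le(Kl/d^2)^l$. For $k>2l$, let $\mu_k\ge0$ denote the $k$th moment of $g$. Define
\[
a(x)=g\big(y(x)^2/q_0\big)\,\frac{|x|}{q_0M}\,\Big(1+\frac{x^2}{M}\Big)^{\nu-2}.
\]
This function is even and continuously differentiable. It vanishes near 0 and for $|x|\ge d$. Direct differentiation gives
\begin{equation}\label{norma}
\|a\|_*\le Kd^{-1}(1+d^2)e^{d^2}(Kl/d^2)^l=\exp\big\{(\lambda+o(1))N\log(N/d^2)\big\}.
\end{equation}
The substitution $q=y^2/q_0$ shows that $\int a(x)(1-y^2)^\nu y^{2k}dx=q_0^k\mu_k$ for every $k$. Since $E(R^{2k})=2^k(\nu)_k$, it follows from \eqref{kernel} that
\[
F_a(\gamma)=\phi(\gamma)\sum_{k\ge0}\frac{(2q_0)^k(\nu)_k\,\mu_k}{(2k)!}\,\gamma^{2k}\ge\phi(\gamma)P_l(\gamma)\ge0 .
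\]
Thus $a\in{\cal D}_d$. Since $\epsilon<1$, \eqref{weight} and the binomial series give
\[
L_\xi(a)=\sum_{k\ge0}\frac{(\nu)_k}{k!}\,q_0^k\mu_k\,\big\{\xi+\phi(0)(-\epsilon)^k\big\}.
\]
As $E(Z^{2k})=(2k)!/(2^kk!)$, the terms with $k\le2l$ sum to
\[
\xi EP_l(Z)+\phi(0)EP_l(i\sqrt\epsilon\,Z)\le\xi-\epsilon\,\phi(0)S_l\to\xi(1-\lambda^{3/2})<0 .
\]
For the other terms, use $\mu_k\le3^k\|g\|_1$. Put $u=l/\nu$, so that $u\le1/2$ and $3q_0/u\le d^2/l\le1$. The sum of the absolute values of these terms is at most
\[
K\|g\|_1\sum_{k>2l}\frac{(\nu)_k}{k!}(3q_0)^k\le K\|g\|_1\Big(\frac{3q_0}{u}\Big)^{2l}(1-u)^{-\nu}\le\Big(\frac{Kd^2}{l}\Big)^l\to0 .
\]
Hence $L_\xi(a)\le-1/K$. By \eqref{lower} and \eqref{norma},
\[
\log\Delta_m(d,\xi)\ge-(2\lambda+o(1))N\log(N/d^2).
\]
Letting $\lambda\downarrow1$ completes the proof of part (a).

\medskip

\noindent{\sl The case $d/m^{1/3}\to\infty$.} \ We prescribe a function $F\ge0$, solve $F_a=F$ exactly and then truncate $a$. Fix $v>2\lambda$ so large that $-\log(1-2\lambda/v)<2\lambda^2/v$, and put $v_0=v-1$. Choose odd integers $l\sim\lambda vN$, and let
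\[
F(\gamma)=v^{-1/2}P_l(\gamma/\sqrt v)\,\phi(\gamma/\sqrt v).
\]
This is a probability density. Its Fourier transform is $g(\sqrt v\,\omega)$, where $g$ has the form required in Lemma 4, with $j=2l$ and $\|g\|_\infty=1$. Define $B$ by $\hat B(\omega)=\hat F(\omega)e^{\omega^2/2}$. Then $F$ is the convolution of $B$ with $\phi$, and
\[
B(u)=Q(u^2)e^{-u^2/(2v_0)}
\]
for a real polynomial $Q$ of degree at most $l$. By Fourier inversion, the Cauchy--Schwarz inequality and Lemma 4 with $\vartheta=\lambda/v$,
\begin{equation}\label{Bnorm}
\|B\|_\infty\le\int|g(\omega)|e^{\omega^2/(2v)}\,d\omega\le Kl^{1/4}(1-2\lambda/v)^{-l-1}\le e^{2\lambda^3N}.
\end{equation}
The next lemma undoes the averaging over $V$ at a negligible cost.

\begin{lemma}
There is an even, continuously differentiable function $a$, vanishing for $x^2\ge v_0M$, such that $E\{V^{-1}a(u/V)\}=B(u)$ for all $u$ and, uniformly in $x$,
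\begin{equation}\label{abound}
|a(x)|+|xa'(x)|\le e^{o(N)}e^{-x^2/(2v_0)}\max_{[0,x^2]}|Q| .
\end{equation}
\end{lemma}

\begin{proof}
Put $b=M/2$, so that $V^2$ has the gamma distribution with shape $\nu$ and rate $b$. For $0\le k\le l$, define
\[
a_k(x)=\frac{\Gamma(\nu)\,b^{-k-1/2}}{\Gamma(\nu-k-1/2)}\,x^{2k}\Big(1-\frac{x^2}{v_0M}\Big)_+^{\nu-k-3/2}.
\]
This is continuously differentiable, because $l=o(m)$. Also,
\begin{align*}
E\{V^{-1}a_k(u/V)\}&=\frac{b^{\nu-k-1/2}u^{2k}}{\Gamma(\nu-k-1/2)}\int\Big(q-\frac{u^2}{v_0M}\Big)_+^{\nu-k-3/2}e^{-bq}\,dq\\
&=u^{2k}e^{-u^2/(2v_0)}.
\end{align*}
Let $a$ be the linear combination of the $a_k$ whose coefficients are those of $Q$. It remains to prove \eqref{abound} for $x^2\le v_0M$.

Write $\zeta=1+i\omega$. Fourier inversion for the gamma density gives
\[
\frac{u_+^{r-1}}{\Gamma(r)}=\frac{b^{1-r}}{2\pi}\int e^{ub\zeta}\zeta^{-r}\,d\omega\qquad(r>1,\ u\in\mathbb{R}).
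\]
Taking $r=\nu-k-1/2$ and $u=1-x^2/(v_0M)$, and summing over $k$, we find that
\begin{equation}\label{contour}
a(x)=\frac{\Gamma(\nu)b^{1-\nu}}{2\pi}\int e^{b\zeta}\zeta^{1/2-\nu}\,Q(\zeta x^2)\,e^{-\zeta x^2/(2v_0)}\,d\omega .
\end{equation}
Since $b-\nu$ is bounded, Stirling's formula gives $\Gamma(\nu)b^{1-\nu}e^b\le K\sqrt m$.

We use two classical inequalities (DeVore \& Lorentz, 1993, Chapter 4). Let $f$ be a polynomial of degree at most $j$ with $|f|\le1$ on $[0,1]$. Markov's inequality states that $|f'|\le2j^2$ on $[0,1]$. Bernstein's bound for the growth of $f$ off this interval implies that
\begin{equation}\label{bern}
|f(w)|\le\big(\sqrt{|w|}+\sqrt{|w-1|}\,\big)^{2j}\qquad(w\in\mathbb{C}).
\end{equation}
By \eqref{contour} and \eqref{bern},
\[
|a(x)|\le K\sqrt m\,e^{-x^2/(2v_0)}\max_{[0,x^2]}|Q|\int\frac{\big(1+2\sqrt{|\omega|}\big)^{2l+2}}{(1+\omega^2)^{(m+1)/4}}\,d\omega .
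\]
For each $\vartheta>0$ there is a $K_\vartheta$ such that $2\log(1+2\sqrt{|\omega|})\le\vartheta+K_\vartheta\log(1+\omega^2)$ for all $\omega$. Since $l=o(m)$, the last integral is eventually at most $\pi e^{\vartheta(l+1)}$. As $\vartheta$ is arbitrary, it is at most $e^{o(N)}$. This proves the bound for $|a(x)|$.

The function $xa'(x)$ is given by \eqref{contour} with $Q(u)$ replaced by $2uQ'(u)-uQ(u)/v_0$. This polynomial has degree at most $l+1$. By Markov's inequality, its modulus on $[0,x^2]$ is at most $(4l^2+M)\max_{[0,x^2]}|Q|$. The same argument therefore bounds $|xa'(x)|$.
\end{proof}

For this function $a$, a change of variable shows that $F_a$ is the convolution of $B$ with $\phi$. So $F_a=F$ and $\int a=1$. By \eqref{Bnorm} and \eqref{abound},
\begin{equation}\label{normb}
\|a\|_*\le\exp\big\{(2\lambda^3+o(1))N\big\}.
\end{equation}
We have $F(iu)=(2\pi)^{-1}\int\hat F(\omega)e^{\omega u}d\omega$ and $Ee^{\omega\sqrt\delta Z}=e^{\delta\omega^2/2}$. Hence \eqref{fourier} and Lemma 5 give
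\begin{equation}\label{Lb}
L_\xi(a)=\xi+\sqrt{1-\delta}\;EF(i\sqrt\delta Z)\le\xi-\frac{\sqrt{1-\delta}\;\delta\,\phi(0)S_l}{v^{3/2}}\to\xi(1-\lambda^{3/2}).
\end{equation}

We now truncate $a$. Since $\Delta_m$ is nondecreasing in $d$, we may assume that $d\le m^{2/5}$. Put $D=d/20$, so that $D^2/N\to\infty$ and $D^2/m\to0$. Fix a smooth even function $\chi$ with values in $[0,1]$, equal to 1 on $[-1/2,1/2]$ and to 0 outside $(-1,1)$. Define
\[
\tilde a(x)=a(x)\chi(x/D)+m^{-1}\chi(x/d).
\]
For $|x|\ge D/2$, applying \eqref{bern} to $w\mapsto Q(Nw)$ gives
\[
\max_{[0,x^2]}|Q|\le(4x^2/N)^l\,e^{N/(2v_0)}\|B\|_\infty .
\]
Since $D^2/N\to\infty$, \eqref{Bnorm} and \eqref{abound} show that $|a(x)|\le e^{-N}$ for all such $x$. Hence
\[
\int\big|a(x)-a(x)\chi(x/D)\big|\,dx\le2\sqrt{v_0M}\,e^{-N}=o(1/m).
\]
It follows that $L_\xi(\tilde a)=L_\xi(a)+o(1)$, which is at most $-1/K$ by \eqref{Lb}. Also $\tilde a$ satisfies the bound \eqref{normb}. It remains to check that $F_{\tilde a}(\gamma)\ge0$ for $\gamma\ge0$.

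Suppose first that $\gamma\le6D$. Since $V\to1$ in probability and $D\to\infty$,
\[
\int_{-10D}^{10D}E\phi(Vx-\gamma)\,dx\ge\frac12
\]
for all such $\gamma$. Thus $F_{\tilde a}(\gamma)\ge F(\gamma)-o(1/m)+1/(2m)>0$.

Now suppose that $\gamma>6D$, and put $\Pi=\phi(\gamma)Ee^{\gamma y(D)R}$. By \eqref{kernel}, $E\phi(Vx-\gamma)\le\Pi$ for $|x|\le D$. The derivative of $\log Ee^{uR}$ is at least $E(R)$ for $u\ge0$. So, for $2D\le x\le3D$, \eqref{kernel} gives
\[
E\phi(Vx-\gamma)\ge\Pi\,\exp\Big\{\gamma\big(y(2D)-y(D)\big)E(R)-\frac{9\nu D^2}{M}\Big\}\ge\Pi\,e^{D^2},
\]
because $(y(2D)-y(D))E(R)\sim D$ and $\nu/M\to1/2$. Therefore
\[
F_{\tilde a}(\gamma)\ge\Pi D\big(m^{-1}e^{D^2}-2\|a\|_\infty\big),
\]
which is positive by \eqref{normb}.

We have shown that $\tilde a\in{\cal D}_d$. By \eqref{lower}, $\log\Delta_m(d,\xi)\ge-(4\lambda^3+o(1))N$. Letting $\lambda\downarrow1$ completes the proof of part (b).

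\head{Appendix F: Proof of Theorem 3}

Let $\psi(x)=w_\xi(x)(1-y^2)^{-\nu}$, which is positive. By \eqref{weight}, its derivative with respect to $y^2$ is
\[
\nu\big\{\xi(1-y^2)^{-\nu-1}-\epsilon\,\phi(0)(1+\epsilon y^2)^{-\nu-1}\big\}.
\]

Suppose that $\epsilon\le\sqrt{2\pi}\,\xi$. Then $\psi$ is strictly increasing on $[0,\infty)$. Let $s\in\tilde{\cal S}_d$ be unimodal and put $a=s-t$. Since $a(d)=0$, there is an $x_0\in[0,d)$ such that $a<0$ on $[0,x_0)$ and $a>0$ on $(x_0,d)$. By \eqref{CL}, \eqref{kernel} and Lemma 1,
\[
t\kappa_mC_\xi(s)=\int a\,(1-y^2)^\nu\psi\,dx>\psi(x_0)\int a\,(1-y^2)^\nu dx=\psi(x_0)\frac{F_a(0)}{\phi(0)}\ge0 .
\]

Now suppose that $\epsilon>\sqrt{2\pi}\,\xi$. Then $\psi$ is strictly decreasing on $[0,d']$ for some $d'\in(0,d)$. Choose a nonzero, even, continuously differentiable function $a_0$ that is nondecreasing on $[0,d'/2]$, nonincreasing on $[d'/2,d']$ and zero for $|x|\ge d'$, and that satisfies
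\[
\int a_0\,(1-y^2)^\nu dx=0 .
\]
For example, take a positive bump on $[d'/4,d']$ with its peak at $d'/2$, extend it evenly, and subtract a suitable multiple of a bump on $[-d'/4,d'/4]$.

On $[0,\infty)$, the function $a_0$ changes sign once, from negative to positive. Comparing $\psi$ with its value at the sign change gives $L_\xi(a_0)<0$. The same comparison for $E\cosh(\gamma yR)$, which is nondecreasing in $|x|$, gives $F_{a_0}\ge0$ by \eqref{kernel}.

Let $a_1\ge0$ be even, continuously differentiable, strictly increasing on $[0,d'/2]$, strictly decreasing on $[d'/2,d]$ and zero for $|x|\ge d$. For small $u>0$, the function $a=a_0+ua_1$ is unimodal, belongs to ${\cal D}_d$ and has $L_\xi(a)<0$. Lemma 2, applied to a sufficiently small positive multiple of $a$, gives a unimodal $s\in\tilde{\cal S}_d$ with $C_\xi(s)<0$.

\medskip

\begin{center}{\large\sl References}\end{center}

\rf BANCROFT, T.A. (1944). On biases in estimation due to the use of preliminary tests of significance. {\sl Annals of Mathematical Statistics} {\bf 15}, 190--204.

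\rf BOAS, R.P. (1954). {\sl Entire Functions}. New York: Academic Press.

\rf CARNEIRO, E. \& LITTMANN, F. (2014). Extremal functions in de Branges and Euclidean spaces. arXiv:1406.5456.

\rf DEVORE, R.A. \& LORENTZ, G.G. (1993). {\sl Constructive Approximation}. Berlin: Springer.

\rf HODGES, J.L. \& LEHMANN, E.L. (1952). The use of previous experience in reaching statistical decisions. {\sl Annals of Mathematical Statistics} {\bf 23}, 396--407.

\rf KABAILA, P. (1998). Valid confidence intervals in regression after variable selection. {\sl Econometric Theory} {\bf 14}, 463--482.

\rf KABAILA, P. \& GIRI, K. (2009). Confidence intervals in regression utilizing prior information. {\sl Journal of Statistical Planning and Inference} {\bf 139}, 3419--3429.

\rf KABAILA, P. \& GIRI, K. (2013). Further properties of frequentist confidence intervals in regression that utilize uncertain prior information. {\sl Australian \& New Zealand Journal of Statistics} {\bf 55}, 259--270. Numbering refers to arXiv:1111.2113.

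\rf KABAILA, P. \& KONG, Y. (2016). Lower bounds on integrated risk, subject to inequality constraints. {\sl Australian \& New Zealand Journal of Statistics} {\bf 58}, 293--315.

\rf KABAILA, P. \& TISSERA, D. (2014). Confidence intervals in regression that utilize uncertain prior information about a vector parameter. {\sl Australian \& New Zealand Journal of Statistics} {\bf 56}, 371--383. arXiv:1303.6744.

\rf KABAILA, P. \& WIJETHUNGA, C. (2019). Confidence intervals centred on bootstrap smoothed estimators: an impossibility result. arXiv:1910.09695.

\rf LEHMANN, E.L. \& STEIN, C. (1948). Most powerful tests of composite hypotheses. I. Normal distributions. {\sl Annals of Mathematical Statistics} {\bf 19}, 495--516.

\rf MHASKAR, H.N. \& SAFF, E.B. (1985). Where does the sup norm of a weighted polynomial live? {\sl Constructive Approximation} {\bf 1}, 71--91.

\rf PRATT, J.W. (1961). Length of confidence intervals. {\sl Journal of the American Statistical Association} {\bf 56}, 549--567.

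\rf SZEG\H{O}, G. (1975). {\sl Orthogonal Polynomials}, 4th edition. Providence, RI: American Mathematical Society.

\end{document}
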